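\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\sffamily Last-iterate rates of projected primal-dual splitting on large Gaussian linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

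\begin{document}
\maketitle

\begin{abstract}
We study the projected primal-dual splitting of Brice\~no-Arias and L\'opez Rivera, which contains the Chambolle--Pock method, on problems with $N$ variables and $n$ Gaussian equality constraints, where $n/N$ stays away from $0$ and $1$. We treat linear programs with a planted solution and $\ell^1$ minimization with an independent Gaussian right-hand side. For constant admissible stepsizes we prove that, with high probability, for every selection of projected constraints and every $k\le N$, the $k$th iterate has relative distance $O(k^{-1})$ to the solution and relative residual $O(k^{-3/2})$, up to a power of $\log k$. The constants do not depend on $N$. No strong convexity, restart, averaging or inertia is used: the speed comes from the nearly degenerate coordinates, which damp the oscillations of the method. For the planted programs and $k\le\sqrt n$, we also prove that no algorithm using $k$ matrix-vector products attains a relative error of smaller order than $1/k$. In that setting the unmodified method is therefore optimal up to logarithms, and projecting onto a fixed selection of constraints does not change the exponent.
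\end{abstract}

{\bfseries Keywords:} a priori information, average-case complexity, basis pursuit, linear programming, splitting algorithms

\section{Introduction}

This paper concerns the speed at which primal-dual splitting solves a large linearly constrained problem with generic data. The methods in \cite{CP,Condat,Vu} enforce a constraint $Lx=b$ only through its multiplier. Following \cite{BKS}, Brice\~no-Arias and L\'opez Rivera \cite{BL} regard a selection of the equations as a priori information and project onto it at each iteration. They prove convergence and test the method on random $\ell^1$ problems. Their rates require strong monotonicity, which these problems lack. It is thus unknown how fast the method converges on such problems, and whether the projection changes the order of convergence.

The tables in \cite{BL} suggest that the general theory misses something. Without projection, dividing the tolerance on the residual by $10$ multiplies the number of iterations by about $5$. The general bound $O(k^{-1/2})$ allows a factor $100$, whereas linear convergence would only add a fixed number of iterations.

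We consider two Gaussian models in which the number $n$ of constraints is proportional to the number $N$ of variables. The first is the planted linear program of \cite{Todd,Xiong}. The second is the $\ell^1$ problem tested in \cite{BL}, with Gaussian data. In both we show that, for $k\le N$ and up to a power of $\log k$, the relative error of the last iterate is $O(1/k)$ and its relative residual is $O(k^{-3/2})$. With high probability this holds simultaneously for all selections and all starting points of norm $O(\sqrt N)$. In the planted model we prove a lower bound of order $1/k$ for all randomized algorithms using $k\le\sqrt n$ matrix-vector products. As far as we know, the upper bound is new even for the Chambolle--Pock method, whose last iterate is usually considered too slow on linear programs unless it is restarted \cite{AHLL}.

The idea of the proof is the following. As long as the optimal active set is respected, the iteration is close to a rotation, and its slow modes are barely damped. However, a fraction of order $r$ of the coordinates of the solution lies within $r$ of a change of active set. A rotating error of relative size $r$ cannot avoid these coordinates for long, and each collision dissipates energy. This suggests the law $\dot r\approx-r^2$. The difficulty is that the iterates depend on the matrix in a complicated way, so we prove the collision estimate uniformly over all trajectories. Deducing decay from the observability of an undamped system is a classical idea in control theory \cite{Haraux}. Here the observation is one-sided, and we obtain it from a restricted isometry property in space and time, using \cite{KMR}.

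Section~\ref{sec2} contains the notation and the results we quote. In Section~\ref{sec3} we state the problem, discuss earlier work and prove the main theorem. In Section~\ref{sec4} we apply it to the selection of constraints, and Section~\ref{sec5} concludes.

\section{Notation and preliminaries}
\label{sec2}

We write $\|\cdot\|$ for Euclidean norms of vectors and arrays and for operator norms, $P_X$ for the projector onto a closed convex set $X$, and $P_\VV^\perp=\Id-P_\VV$ for a subspace $\VV$. Given an index set $I$, $x_I$ is the restriction of $x$ to $I$ (extended by zero when needed), $\RR^I$ is the corresponding coordinate subspace, $\one_I$ is the indicator vector, and $L_I$ consists of the columns of $L$ indexed by $I$.

We fix $\delta\in\left]0,1/2\right[$ and stepsizes $\tau,\gamma>0$. The letters $c,C$ denote positive constants that depend only on $(\delta,\tau,\gamma)$ and may change from line to line, and $a\asymp a'$ means $ca\le a'\le Ca$. We suppose $N$ large. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $a>0$, it fails with probability $O(N^{-a})$. Besides standard concentration inequalities, we use the following facts.

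\begin{description}
\item[(F1)] \cite[Theorem~II.13]{DS} If $n\le N$, the singular values of an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries are within $\sqrt{n/N}+t$ of $1$, with probability at least $1-2e^{-Nt^2/2}$.
\item[(F2)] \cite{Kashin,Pisier} W.o.p., all vectors of a uniformly random subspace of $\RR^N$ of codimension at least $\delta N/2$ satisfy $\|x\|\le C\|x\|_1/\sqrt N$.
\item[(F3)] \cite[Theorem~1.1]{GT} W.o.p., the empirical distribution function of the singular values of an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries is uniformly within $n^{-1}\log^9n$ of the distribution function with density $\pi^{-1}\sqrt{4-\sigma^2}$ on $[0,2]$.
\item[(F4)] \cite[Theorem~3.1]{KMR}, combined with Dudley's bound. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_o$. Let $\mathsf N(u)$ be its covering number at radius $u$ in operator norm, and set $\mathcal J=\int_0^{d_o}\sqrt{\log\mathsf N(u)}\,du$. For a standard Gaussian vector $\xi$ and $p\ge1$,
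\[
\Big\|\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\|A\|_F^2\big|\Big\|_{L^p}\le C(\mathcal J+\sqrt p\,d_o)(\mathcal J+d_F+\sqrt p\,d_o).
\]
\end{description}

\section{Problem and main results}
\label{sec3}

\begin{problem}
\label{prob}
Let $\delta\le n/N\le1-\delta$ and let $L$ be an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. The problem is to
\begin{equation}
\min_{x\in\RR^N}f(x)\quad\text{s.t.}\quad Lx=b
\end{equation}
in one of the following models.
\begin{description}
\item[(LP)] Let $I=\{1,\dots,n\}$, let $d_1,\dots,d_N$ be absolute values of independent standard Gaussian variables, independent of $L$, and fix $\hat u\in\RR^n$ with $\|\hat u\|\le\sqrt N/\delta$. Set $\hat x=d_I$, $\hat s=d_{I^c}$, $b=L\hat x$, $q=\hat s-L^*\hat u$, and $f=\scal q\cdot+\iota_{\RR^N_+}$.
\item[(BP)] $f=\|\cdot\|_1$ and $b$ is a standard Gaussian vector independent of $L$.
\end{description}
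A \emph{selection} is a matrix $R$ formed by $m\in\{0,\dots,n\}$ rows of $L$. It defines the a priori information set $X=\{x\mid Rx=b_R\}$, where $b_R$ collects the corresponding entries of $b$.
\end{problem}

Almost surely, any $n$ columns of $L$ are independent and the optimal basis is primal and dual nondegenerate. Hence there is a unique pair $(\hat x,\hat u)$ with $L\hat x=b$ and $-L^*\hat u\in\partial f(\hat x)$.

Convergence of the algorithm below is proved in \cite[Corollary~4.2]{BL}, and random selections are treated in \cite{BDV}. For splitting methods on general convex problems, the residual is $O(k^{-1/2})$ and there is no dimension-free rate for the distance to the solution \cite{DY}. On polyhedral problems convergence is eventually linear \cite{LFP}, with constants that depend on the instance. On bilinear problems the last iterate needs a number of steps quadratic in the condition number, and restarts make it linear \cite{AHLL}. The bounds in \cite{LY} for the method without restarts deteriorate as the solution approaches degeneracy. The closest result is due to Xiong \cite{Xiong}. In a model containing (LP), with any fixed probability, the restarted Chambolle--Pock method finds the optimal basis in $\widetilde O(N^{5/2})$ iterations and then reaches accuracy $\epsilon$ in $O(N\log(1/\epsilon))$ further ones. Dimension-free average-case rates are known for quadratic problems, where the iteration is linear \cite{PS}.

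\begin{theorem}
\label{thm}
In Problem~\ref{prob}, suppose that $\tau\gamma(1+\sqrt{n/N})^2\le1-\delta$. Given a selection and $(x^0,u^0)$, set $\bar x^0=x^0$ and consider the algorithm of \cite{BL},
\begin{equation}
\label{alg}
(\forall k\in\mathbb N)\quad
\left\lfloor
\begin{array}{l}
u^{k+1}=u^k+\gamma(L\bar x^k-b)\\
p^{k+1}=\prox_{\tau f}(x^k-\tau L^*u^{k+1})\\
x^{k+1}=P_Xp^{k+1}\\
\bar x^{k+1}=x^{k+1}+p^{k+1}-x^k.
\end{array}
\right.
\end{equation}
\begin{enumerate}
\item In both models, w.o.p., $\|\hat x\|\asymp\sqrt N$ and, simultaneously for every selection, every starting point with $\|(x^0,u^0)\|\le\sqrt N/\delta$, and every $k\in\{2,\dots,N\}$,
\begin{align}
\|x^k-\hat x\|+\|u^k-\hat u\|&\le C\sqrt N\,\frac{\log^{71}k}{k},\label{rate1}\\
\|x^{k+1}-x^k\|+\|u^{k+1}-u^k\|+\|Lx^k-b\|&\le C\sqrt N\,\frac{\log^{71}k}{k^{3/2}}.\label{rate2}
\end{align}
\item In model {\rm(LP)}, let $1\le k\le\sqrt n$. Let $\tilde x$ be the output of any randomized algorithm that is given $b$, $q$ and $I$, and accesses $L$ only through $k$ adaptively chosen products of $L$ or $L^*$ with a vector. Then, for every $\epsilon>0$,
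\begin{equation}
\label{lower}
\PP\big(\|\tilde x-\hat x\|\le\epsilon\sqrt N/k\big)\le C\big(\epsilon^2+e^{-c\sqrt n}\big).
\end{equation}
\end{enumerate}
\end{theorem}

We prove (i) in Sections~\ref{s:law}--\ref{s:upper} and (ii) in Section~\ref{s:lower}. For (i) we may suppose, by (F1), that the singular values of $L$ lie in $[c,C]$ and that $\tau\gamma\|L\|^2\le1-\delta/2$.

\subsection{The law of the matrix given the solution}
\label{s:law}

In (BP), the law of the data and the assertion of (i) are invariant under signed permutations of the columns. We may therefore condition on the event that $\hat x$ has support $I=\{1,\dots,n\}$ and $-L^*\hat u\ge0$. Set $q=(1,\dots,1)$, $\hat s=q+L^*\hat u$ and $d=\hat x+\hat s$. Then $\hat x=d_I$ and $\hat s=d_{I^c}$, as in (LP), and $d_i\le1$ for $i\notin I$. Define
\[
(\UU,\VV,\Xi)=
\begin{cases}
(\RR^n,\ \RR^I,\ \Id)&\text{in (LP)},\\
\big(\hat u^\perp,\ \RR^I\cap\hat x^\perp,\ (\Id+\hat x\hat x^*/N)^{-1/2}\big)&\text{in (BP)},
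\end{cases}
\]
and define $G\colon\RR^N\to\UU$ by $P_\UU L=G\,\Xi$. The spaces $\UU$ and $\VV$ have the same dimension $n'\in\{n-1,n\}$, and $\Xi$ is the identity on $\VV$ and on $\RR^{I^c}$.

\begin{lemma}
\label{l:law}
In both models the following hold.
\begin{enumerate}
\item W.o.p., $\|\hat x\|\asymp\sqrt N$ and $\|\hat u\|\le C\sqrt N$. In {\rm(BP)}, also $\|\hat u\|\asymp\sqrt N$ and $\|\hat x\|_1\asymp N$.
\item Given $(\hat x,\hat u,\hat s)$, the law of $G$ has a density with second moment at most $n^2$ with respect to the law of a matrix with independent $\mathcal N(0,1/N)$ entries.
\item For each interval $\Theta\subset\left]0,1\right]$ of length $|\Theta|\ge N^{-1}\log^2N$, w.o.p.\ both $I$ and $I^c$ contain $\asymp N|\Theta|$ indices $i$ with $d_i\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (LP) these follow from independence and Chernoff's bound, so we consider (BP).

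(i): We have $n\le\|L^*\hat u\|^2\le N$, whence $\|\hat u\|\asymp\sqrt N$ and $\|\hat x\|_1=-\scal b{\hat u}\le CN$. Moreover, $\|\hat x\|\ge\|b\|/\|L\|\ge c\sqrt N$. Since $\hat x\in\ker P_{b^\perp}L$, (F2) gives $\|\hat x\|\le C\|\hat x\|_1/\sqrt N$. These events are invariant under signed permutations, so the conditioning does not affect them.

(ii): Write $\one=\one_I$. First let $L_I$ be unconditioned and define $\hat u$ by $L_I^*\hat u=-\one$. Then $\UU=L_I(\one^\perp)$ and $\scal{\hat u}{L_I\one}=-n$. By the linear Blaschke--Petkantschin formula, $n-1$ independent Gaussian vectors of $\RR^n$, conditioned on their span, have the Gaussian density on this span weighted by the absolute value of their determinant. Thus, given $\hat u$, the map $L'=P_\UU L_I$ has the Gaussian density weighted by $\mathsf d(L')=|\det(L'|_{\one^\perp})|$.

Now substitute $b=L_Ix$. The Jacobian is $|\det L_I|=\mathsf d(L')\sqrt n/\|\hat u\|$, and $\|b\|^2=\|L'x\|^2+\scal\one x^2/\|\hat u\|^2$. The conditioning event reads $x>0$ and $-1<\scal{L_i}{\hat u}\le0$ for $i\notin I$. Consequently, given $\hat u$, the pair $(\hat x_I,L')$ has a density on $\{x>0\}$ proportional to
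\[
\mathsf d(L')^2\exp\Big(-\frac N2\|L'\|_F^2-\frac12\|L'x\|^2-\frac{\scal\one x^2}{2\|\hat u\|^2}\Big).
\]
Independently of this pair and of each other, the vectors $P_\UU L_i$, $i\notin I$, are Gaussian and the numbers $1-d_i$ are $\mathcal N(0,\|\hat u\|^2/N)$ variables conditioned on $[0,1[$.

Substitute $L'=G_I\Xi$. The first two terms of the exponent become $-N\|G_I\|_F^2/2$, the Jacobian is $(1+\|x\|^2/N)^{-(n-1)/2}$, and
\[
\mathsf d(L')^2=\det\big(G_I|_{\Xi(\one^\perp)}\big)^2\,\frac{1+\scal\one x^2/(nN)}{1+\|x\|^2/N}.
\]
The density in (ii) is thus the normalized squared determinant of a Gaussian matrix of order $n-1$, which is a product of independent $\chi^2_j/j$ variables. Its second moment is $\prod_{j=1}^{n-1}(j+2)/j\le n^2$.

(iii): For $I^c$, use the description of $d_i$ above and Chernoff's bound. Integrating out $G_I$, we find that the density of $\hat x_I$ given $\hat u$ is proportional to
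\[
\Big(1+\frac{\|x\|^2}N\Big)^{-(n+1)/2}\Big(1+\frac{\scal\one x^2}{nN}\Big)\exp\Big(-\frac{\scal\one x^2}{2\|\hat u\|^2}\Big).
\]
Let $\mathcal E$ be the event in (i). It implies $\|\hat u\|^2\asymp N\asymp\sum_{j\ne i}x_j$. For such values of $\hat u$ and $(x_j)_{j\ne i}$, the logarithmic derivative in $x_i$ is at most $-c$ on $]0,+\infty[$ and at least $-C$ on $]0,1]$. The conditional density of $x_i$ is then $\asymp1$ on $]0,1]$. By Doob's inequality, w.o.p.\ $\PP(\mathcal E^c\mid\hat u,d_1,\dots,d_{i-1})\le1/N$ for every $i\in I$, and then $\PP(d_i\in\Theta\mid\hat u,d_1,\dots,d_{i-1})\asymp|\Theta|$. Freedman's martingale inequality gives the claim.
\end{proof}

We work from now on on the event where (i) holds and (iii) holds for the $O(\log N)$ intervals used below. In particular, $\|\Xi^{-1}\|\le C$.

\subsection{Dissipation and rotation}

Let $M$ be the matrix $(RR^*)^{-1}$ padded with zeros to size $n\times n$. Then $\|M\|\le C$ for every selection, $P=L^*ML$ is an orthogonal projector, and $P_Xp-\hat x=(\Id-P)(p-\hat x)$. For $k\ge1$ set
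\[
w^k=x^{k-1}-\tau L^*u^k,\qquad z^k=(w^k,u^k),\qquad s^k=q-(w^k-p^k)/\tau .
\]
Then $q-s^k\in\partial f(p^k)$, and \eqref{alg} reads $z^{k+1}=\mathcal Tz^k$ for a map $\mathcal T$ which fixes $\hat z=(\hat x-\tau L^*\hat u,\hat u)$. We write $\Delta p=p-\hat x$, $\Delta s=s-\hat s$, $\Delta u=u-\hat u$, and $\omega_i=-\Delta p_i\Delta s_i\ge0$. In (LP), $p$ and $s$ are nonnegative and complementary. In (BP), $s_i\in[0,2]$, with $s_i=0$ if $p_i>0$ and $s_i=2$ if $p_i<0$. In both cases,
\begin{equation}
\label{signs}
\begin{cases}
d_i|s_i|\le\omega_i\quad\text{and}\quad\Delta p_i\ge-d_i-\omega_i,&i\in I,\\
d_i|p_i|\le\omega_i\quad\text{and}\quad\Delta s_i\ge-d_i,&i\notin I.
\end{cases}
\end{equation}
Let $H=(\tau/\gamma)\Id-\tau^2LL^*$ and $\|(w,u)\|_H^2=\|w\|^2+\scal u{Hu}$, so that $\|z\|_H\asymp\|z\|$. Put $E_k=\|z^k-\hat z\|_H$ and $\varepsilon_k=\|z^{k+1}-z^k\|_H$. This is the metric of Yan's three-operator method \cite{Yan}, of which \eqref{alg} is the instance with smooth term $\dist(\cdot,X)^2/(2\tau)$. The next lemma is his averagedness argument with the monotonicity gap retained.

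\begin{lemma}
\label{l:fejer}
The map $\mathcal T$ is nonexpansive for $\|\cdot\|_H$. In particular, $(\varepsilon_k)_{k\ge1}$ is nonincreasing. Moreover,
\begin{equation}
\label{fejer}
(\forall k\ge1)\quad E_{k+1}^2\le E_k^2-\varepsilon_k^2/2-2\tau\|\omega^k\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=(w,u)$, $p$ and $z^+=(w^+,u^+)$ denote the differences of two arguments of $\mathcal T$, of their proximal points, and of their images. By \eqref{alg},
\begin{equation}
\label{step}
\tau L^*u^+=p-Pp-w^+\quad\text{and}\quad H(u^+-u)=\tau L(w^+-w+p).
\end{equation}
Hence
\[
\scal{z^+}{z^+-z}_H=-\scal p{w-p}-\scal{Pp}{w^+-w}-\|Pp\|^2\le-\scal p{w-p}+\|w^+-w\|^2/4,
\]
and so $\|z^+\|_H^2\le\|z\|_H^2-\|z^+-z\|_H^2/2-2\scal p{w-p}$. The last scalar product is nonnegative, and it equals $\tau\|\omega^k\|_1$ for the arguments $z^k$ and $\hat z$.
\end{proof}

We next absorb the projection into the multiplier. Set
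\[
\pi^k=L\Delta p^k,\qquad v^k=\Delta u^k+M\pi^k/\tau,\qquad\chi^k=\Delta s^k-L^*v^k .
\]
Substitution gives $\tau\chi^k=x^k-x^{k-1}$. Together with \eqref{step}, this yields $\|\pi^k\|+\|\chi^k\|\le C\varepsilon_k$. For $k\ge2$, \eqref{alg} becomes
\begin{equation}
\label{slow0}
\begin{aligned}
p^{k+1}-p^k&=\tau\chi^{k+1}+L^*M(\pi^{k+1}-\pi^k),\\
v^{k+1}-v^k&=\gamma\pi^k+\gamma(\Id-LL^*M)(\pi^k-\pi^{k-1})+M(\pi^{k+1}-\pi^k)/\tau .
\end{aligned}
\end{equation}
Let $\beta=0$ in (LP) and $\beta=-\scal v{\hat u}/\|\hat u\|^2$ in (BP), so that $L^*v=\Xi G^*P_\UU v+\beta(q-\hat s)$. With $\kappa=\sqrt{N/n'}$, define the \emph{state} $e\in\VV\times\UU$ and the \emph{force} $h\in\RR^N$ by
\[
e=\Big(\frac{P_\VV\Delta p}{\sqrt\tau},\frac{P_\UU v}{\sqrt\gamma}\Big),\qquad h=\sqrt\tau P_\VV(\Delta s-\beta q)+\frac{\sqrt\gamma}\kappa\,\Xi P_\VV^\perp\Delta p .
\]
Both are $C$-Lipschitz functions of $z$ that vanish at $\hat z$. Finally, set
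\[
A(e_1,e_2)=\sqrt{\tau\gamma}\,(-P_\VV G^*e_2,\,Ge_1),\qquad Bh=(P_\VV h,\,\kappa GP_\VV^\perp h).
\]
The operator $A$ is skew on $\VV\times\UU$, and $Ae+Bh=(\sqrt\tau P_\VV\chi,\sqrt\gamma P_\UU\pi)$. In \eqref{slow0}, write $\chi^{k+1}$ and $\pi^k$ as a midpoint plus or minus half a difference. We obtain
\begin{equation}
\label{slow}
e^{k+1}-e^k=A\frac{e^k+e^{k+1}}2+B\frac{h^k+h^{k+1}}2+\rho^{k+1}-\rho^k,\qquad\|\rho^k\|\le C\varepsilon_{k-1},
\end{equation}
where $\rho^k$ is a linear function of $(\chi^k,\pi^k,\pi^{k-1})$.

\begin{lemma}
\label{l:static}
Let $(z,e,h,\pi,\chi,\omega)$ be a convex combination of the tuples $(z^k,e^k,h^k,\pi^k,\chi^k,\omega^k)$, and set $\mu=\|h\|+\|\pi\|+\|\chi\|+\|\omega\|_1/\sqrt N$. Then $\|z-\hat z\|_H\le C(\|e\|+\mu)$, and there is $\xi\in\RR^N$ with $\|\xi\|\le C\mu$ such that $B^*e\ge-C(d+\omega)+\xi$ coordinatewise.
\end{lemma}

\begin{proof}
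The linear identities above and \eqref{signs} pass to convex combinations. We first show that $\sqrt N|\beta|\le C\mu$ in (BP). Let $I_1$ and $I_2$ be the sets of $i\in I$ with $d_i\in\left]1/8,1/4\right]$ and $d_i\in\left]1/2,1\right]$, respectively, and set $o=\one_{I_1}/\|d_{I_1}\|_1-\one_{I_2}/\|d_{I_2}\|_1$. Then $o\in\VV$, $\scal oq\ge2$, and $\|o\|_\infty\le C/N$ by Lemma~\ref{l:law}(iii). The claim follows from $\scal oh=\sqrt\tau(\scal os-\beta\scal oq)$ and \eqref{signs}.

In both models we now have $\|P_\VV^\perp\Delta p\|+\|P_\UU^\perp v\|\le C\mu$. This bounds $\Delta p$ and $v$, hence also $\Delta s=\chi+L^*v$ and $\Delta u=v-M\pi/\tau$, by $C(\|e\|+\mu)$. Next,
\[
B^*e=\tau^{-1/2}P_\VV\Delta p+\kappa\gamma^{-1/2}P_\VV^\perp\Xi^{-1}\big(\Delta s-\chi-\beta(q-\hat s)\big).
\]
Since $|\scal{\hat x}{\Delta s}|\le\|\omega\|_1$, this vector is within $C\mu$ of $\tau^{-1/2}\Delta p_I+\kappa\gamma^{-1/2}\Delta s_{I^c}$. We conclude by \eqref{signs}.
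\end{proof}

\subsection{Estimates for the free rotation}

Let $r\in[N^{-1}\log^{40}N,r_0]$ be a power of $2$, where $r_0$ is a small constant. In this subsection and in the proof of Lemma~\ref{l:drop}, $c$ and $C$ do not depend on $r_0$. Set
\begin{equation}
\label{param}
\ell=\log(1/r),\quad\varphi=r\ell^{-4},\quad\varphi_0=r\ell^{-33},\quad W=\lceil\ell^{11}/r\rceil,\quad T=\lceil\ell^{16}\rceil W .
\end{equation}
Let $J=\{i\mid d_i\le\varphi\}$ and $\Omega=J\times\{0,\dots,W-1\}$. Let $\mathcal M$ be the span of $\hat x$, $\one_I$ and the coordinate vectors with $d_i\le\varphi_0$. The rotation will be observed on $\Omega$, and $\mathcal M$ contains the forces that the dissipation does not control. By Lemma~\ref{l:law}(iii) and \eqref{param},
\begin{equation}
\label{sizes}
|\Omega|\le CN\ell^7,\qquad T\dim\mathcal M\le CN\ell^{-6},\qquad T\le CN/\log^{13}N,\qquad\log T\le2\ell .
\end{equation}
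Let $U=(\Id-A/2)^{-1}(\Id+A/2)$, which is orthogonal. For an array $g=(g^t)_{0\le t<T}$ of vectors of $\RR^N$, extended by zero to $t\in\mathbb Z$, define $\nabla g=(g^{t+1}-g^t)_{t\in\mathbb Z}$ and
\[
Fg=\sum_tU^{-t}Bg^t,\qquad\tn g=\|g\|+\frac{\ell^3}{\sqrt N}\sum_t\min_{\nu\in\mathcal M}\|g^t-\nu\|_1 .
\]

\begin{lemma}
\label{l:rip}
W.o.p., for every such $r$, every array $g$ and every $\zeta\in\VV\times\UU$,
\begin{align}
\|Fg\|&\le C\tn g,\qquad\|F\one_\Omega\|\le C|\Omega|^{1/2},\label{up}\\
\|g\|&\le C\big(\|Fg\|+\|\nabla g\|+\ell^{-1/2}\tn g\big),\label{low}\\
\|(F^*\zeta)_\Omega\|^2&\ge c\,\ell^7\|\zeta\|^2.\label{obs}
\end{align}
\end{lemma}

\begin{proof}
We may fix $r$. By Lemma~\ref{l:law}(ii) and the Cauchy--Schwarz inequality, we may also fix $(\hat x,\hat u,\hat s)$ and suppose that $G$ is Gaussian. Let $G|_\VV=\sum_j\sigma_j\mathsf u_j\mathsf p_j^*$ be a singular value decomposition with random signs. Identify $\VV\times\UU$ with $\mathbb C^{n'}$ through the coordinates $\scal{\mathsf p_j}{e_1}+\mathrm i\scal{\mathsf u_j}{e_2}$. Then $U$ multiplies the $j$th coordinate by $e^{\mathrm i\theta_j}$, where $\theta_j=2\arctan(\sqrt{\tau\gamma}\,\sigma_j/2)$, and
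\[
B=OP_\VV+\mathrm i\,\Gamma'P_\VV^\perp .
\]
In fixed orthonormal bases of $\VV$ and $\VV^\perp$, the matrix $O$ is Haar orthogonal, $\Gamma'$ has independent $\mathcal N(0,1/n')$ entries, and $O$, $\Gamma'$, $(\theta_j)$ are independent. We condition on $(\theta_j)$. By (F3), we may suppose that their distribution function is within $CN^{-1}\log^9N$ of that of a density on $[0,\pi]$ which is at most $C$ everywhere and at least $c$ on $[0,c]$.

\emph{Step 1: the mean.} Let $\hat g(\theta)=\sum_te^{-\mathrm it\theta}g^t$. The $j$th coordinate of $Fg$ is the $j$th row of $B$ applied to $\hat g(\theta_j)$. Hence
\[
Q(g):=\EE\|Fg\|^2=\frac1{n'}\sum_j\|\hat g(\theta_j)\|^2 .
\]
By Parseval's identity, the even function $\|\hat g\|^2$ has total variation at most $CT\|g\|^2$. By \eqref{sizes}, replacing the empirical law of the $\theta_j$ by the limit density changes $Q(g)$ by $o(1)\|g\|^2$. Since $\int_c^\pi\|\hat g\|^2\le C\|\nabla g\|^2$, we get
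\begin{equation}
\label{mean}
Q(g)\le C\|g\|^2\quad\text{and}\quad\|g\|^2\le C\big(Q(g)+\|\nabla g\|^2\big).
\end{equation}

\emph{Step 2: entropy.} Let $\mathcal D=\{g\mid\tn g\le1\}\cup\{|\Omega|^{-1/2}\one_\Omega\}$, let $|g|_*=\sup_\theta\|\hat g(\theta)\|\le\sqrt T\|g\|$, and put $\varsigma=N\ell^{-6}$. Call \emph{atom} an array supported at one time and equal there, up to sign, to the projection of a coordinate vector onto $\mathcal M^\perp$ or to an element of a fixed orthonormal basis of $\mathcal M$. There are at most $4NT$ atoms. Splitting each $g^t$ along $\mathcal M^\perp\oplus\mathcal M$ and using \eqref{sizes}, we see that $\{\tn g\le1\}$ lies in $C\sqrt\varsigma$ times their convex hull.

We apply Maurey's empirical method. By Bernstein's inequality for trigonometric polynomials, $|g|_*$ is at most twice the maximum of $\|\hat g\|$ on a uniform grid of $7T$ points. By symmetrization and a union bound over the grid, the mean of $j$ independent scaled atoms with expectation $g$ is at expected $|\cdot|_*$-distance at most $C\sqrt{\varsigma\ell/j}$ from $g$. For $u\le\sqrt T$, take $j=\lceil C\varsigma\ell/u^2\rceil\ge\varsigma/T\ge1$. There are at most $(e(1+4NT/j))^j\le e^{Cj\ell}$ such means. Hence the logarithm of the covering number of $\mathcal D$ at radius $u$ is at most $C\varsigma\ell^2/u^2$. For $u\le T^{-2}$ we use instead the volume bound $NT\log(1+2\sqrt T/u)$. The entropy integral of $(\mathcal D,|\cdot|_*)$ is therefore at most $C\sqrt\varsigma\,\ell^2=C\sqrt N/\ell$.

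\emph{Step 3: the deviation.} Set $\Upsilon_O(g)=\|Fg\|^2-Q(g)$. Define $\Upsilon_\Gamma$ in the same way, with $O$ replaced by a matrix $\Gamma$ with independent $\mathcal N(0,1/n')$ entries. In this Gaussian version, $Fg$ is a linear image of a standard Gaussian vector, with operator norm at most $|g|_*/\sqrt{n'}$ and squared Frobenius norm $Q(g)$. Steps 1 and 2 and (F4), with $p=\log^2N$, give
\begin{equation}
\label{gauss}
\big\|\sup\nolimits_{\mathcal D}|\Upsilon_\Gamma|\big\|_{L^p}\le C/\ell .
\end{equation}
The same holds for $P_\VV\mathcal D$ and $P_\VV^\perp\mathcal D$, since these projectors contract $\|\cdot\|$ and $|\cdot|_*$.

To return to $O$, realize $\Gamma=\Sigma O$, where $\Sigma=(\Gamma\Gamma^*)^{1/2}$ is independent of $(O,\Gamma')$ and its law is invariant under orthogonal conjugation. Then $\EE\Sigma=\alpha_0\Id$, with $\alpha_0\ge c$ by (F3). The numbers $\alpha=\EE\Sigma_{11}^2\ge\alpha_0^2$ and $\alpha'=\EE\Sigma_{12}^2$ satisfy $\alpha+(n'-1)\alpha'=1$, so $\alpha-\alpha'\ge c$. Also $\EE\Sigma_{jl}\Sigma_{jl'}=0$ for $l\ne l'$. Thus, for $y\in\mathbb C^{n'}$,
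\[
\EE\big[|(\Gamma y)_j|^2\,\big|\,O\big]-\|y\|^2/n'=(\alpha-\alpha')\big(|(Oy)_j|^2-\|y\|^2/n'\big).
\]
Now $\Upsilon_\Gamma(g)$ is the sum of $\Upsilon_\Gamma(P_\VV g)$, of $\Upsilon_\Gamma(P_\VV^\perp g)$, and of a cross term linear in $\Gamma$, and each of the three obeys \eqref{gauss}. Their expectations given $(O,\Gamma')$ are the corresponding terms of $\Upsilon_O(g)$ multiplied by $\alpha-\alpha'$, $1$ and $\alpha_0$. By Jensen's inequality, \eqref{gauss} holds for $\Upsilon_O$. By Markov's inequality, $\sup_{\mathcal D}|\Upsilon_O|\le C/\ell$ w.o.p. Together with \eqref{mean}, this proves \eqref{up} and \eqref{low}.

\emph{Step 4: observability.} The orthogonal subspaces $\mathcal J_1=\RR^J\cap\VV$ and $\mathcal J_2=\RR^{J\setminus I}$ of $\RR^J$ have dimensions $\alpha_1n'$ and $\alpha_2n'$, with $\alpha_1\asymp\alpha_2\asymp\varphi$. On the real space $\VV\times\UU$, set
\[
Y=\operatorname{diag}\big(P_{\mathcal J_1}-\alpha_1\Id,\ \kappa^2GP_{\mathcal J_2}G^*-\alpha_2\Id\big),\qquad\bar Y=\sum_{t=0}^{W-1}U^{-t}YU^t .
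\]
Then $\|(F^*\zeta)_\Omega\|^2\ge(c\varphi W-\|\bar Y\|)\|\zeta\|^2$, and $\varphi W\asymp\ell^7$. It remains to bound $\|\bar Y\|$.

Complexify, and cut the unit circle into $W$ equal arcs, with centers $\lambda_a$ and spectral projectors $\Pi_a$ of $U$. For two arcs $a,a'$, at most $CN/W$ indices $j$ have $e^{\pm\mathrm i\theta_j}$ in one of them. Evaluate the quadratic form of $Y$ at a unit combination, with fixed coefficients, of the corresponding $\mathsf p_j$, or of the corresponding $\mathsf u_j$. The result is a centered beta or chi-square variable. For $\epsilon\le1$, its modulus exceeds $\epsilon\varphi$ with probability at most $2e^{-c\epsilon^2\varphi N}$. Take $\epsilon=C\ell^{-7/2}$ with $C$ large, and use $1/4$-nets, which have size $e^{O(N/W)}$. We obtain, w.o.p., $\|\Pi_aY\Pi_{a'}\|\le C\varphi\ell^{-7/2}$ for all $a,a'$.

Since $\bar Y-U^{-1}\bar YU=Y-U^{-W}YU^W$ and $\|(U-\lambda_a)\Pi_a\|\le\pi/W$,
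\[
\big(|\lambda_a-\lambda_{a'}|-2\pi/W\big)\|\Pi_a\bar Y\Pi_{a'}\|\le2\|\Pi_aY\Pi_{a'}\| .
\]
We also have $\|\Pi_a\bar Y\Pi_{a'}\|\le W\|\Pi_aY\Pi_{a'}\|$. Hence $\|\Pi_a\bar Y\Pi_{a'}\|\le C\ell^{7/2}/(1+|a-a'|)$, where $|a-a'|$ is the cyclic distance. Schur's test gives $\|\bar Y\|\le C\ell^{9/2}$, and \eqref{obs} follows if $r_0$ is small.
\end{proof}

\subsection{Proof of the convergence rates}
\label{s:upper}

None of the events above involves the selection or the starting point. On their intersection the argument is deterministic.

\begin{lemma}
\label{l:drop}
Let $\eta=\ell^{-44}$ and $k\ge1$. If $r_0$ is small enough and $E_k\ge r\sqrt N$, then $E_{k+3T}\le E_k-\eta r\sqrt N/2$.
\end{lemma}

\begin{proof}
Write $E=E_k$ and suppose that the conclusion fails. Then
\[
D:=E_k^2-E_{k+3T}^2\le\eta r\sqrt NE\le\eta E^2 .
\]
By Lemma~\ref{l:fejer},
\begin{equation}
\label{small}
\sum_{j=k}^{k+3T-1}\|\omega^j\|_1\le CD\quad\text{and}\quad\varepsilon_j\le\varepsilon:=E\sqrt{2\eta/T}\quad\text{for }j\ge k+T-1 .
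\end{equation}

\emph{Step 1: smoothing in time.} Let $S=\lceil\sqrt T\rceil$. For $0\le t\le T$, let a tilde denote the average over the $S$ iterations starting at $k+T+t$, and set $g^t=(\tilde h^t+\tilde h^{t+1})/2$ for $t<T$. When \eqref{slow} is averaged, its last two terms telescope to a vector $l^t$ with $\|l^t\|\le C\varepsilon/S$. The operator $Z=(\Id+A/2)^{-1}$ commutes with $U$ and satisfies $\|Z\|\le1$ and $\|Z^{-1}\|\le C$. We obtain
\begin{equation}
\label{duhamel}
\tilde e^{t+1}=U\big(\tilde e^t+Z(Bg^t+l^t)\big),\qquad\sum_{t<T}\|l^t\|\le C\sqrt\eta\,E .
\end{equation}
Moreover, $\|\tilde z^t-\hat z\|_H\ge\sqrt{1-\eta}\,E-S\varepsilon\ge E/2$.

\emph{Step 2: a window with little force.} Modulo the span of $\hat x$ and $\one_I$, the force $h$ equals $\sqrt\tau s_I+\kappa^{-1}\sqrt\gamma\,p_{I^c}$. Therefore \eqref{signs} and \eqref{small} give
\begin{equation}
\label{l1}
\tn g-\|g\|\le\frac{C\ell^3D}{\varphi_0\sqrt N}\le C\ell^{-8}E .
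\end{equation}
By \eqref{duhamel}, $Fg=Z^{-1}(U^{-T}\tilde e^T-\tilde e^0)-\sum_tU^{-t}l^t$, so $\|Fg\|\le CE$. Since $h$ is Lipschitz in $z$, we have $\|\nabla g\|^2\le C(E^2+T\varepsilon^2)\le CE^2$. Thus \eqref{low} and \eqref{l1} yield $\|g\|\le CE$.

Among the $\lceil\ell^{16}\rceil$ consecutive windows of length $W$, there is consequently one, starting at some $t_0$, on which $g_0=(g^{t_0+t})_{0\le t<W}$ satisfies
\begin{equation}
\label{window}
\tn{g_0}\le C\ell^{-8}E .
\end{equation}
Let $\mu_t$ be the quantity $\mu$ of Lemma~\ref{l:static} for the average at time $t_0+t$. By \eqref{small}, \eqref{window} and $\|g^t-\tilde h^t\|\le C\varepsilon$,
\begin{equation}
\label{mu}
\Big(\sum_{t<W}\mu_t^2\Big)^{1/2}\le C\ell^{-8}E .
\end{equation}
In particular, Lemma~\ref{l:static} shows that $\zeta=\tilde e^{t_0}$ satisfies $\|\zeta\|\ge cE$.

\emph{Step 3: the free rotation violates the signs.} Let $y=(F^*\zeta)_\Omega$, whose entries are $(B^*U^t\zeta)_i$ for $(i,t)\in\Omega$. By \eqref{up},
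\[
\|y\|^2=\scal\zeta{Fy}\le C\|\zeta\|\big(\|y\|+\ell^3\|y\|_1/\sqrt N\big).
\]
In view of \eqref{obs}, this gives $\|y\|_1\ge c\,\ell^4\sqrt N\|\zeta\|$. On the other hand, the sum of the entries of $y$ is $\scal\zeta{F\one_\Omega}$, whose modulus is at most $C\ell^{7/2}\sqrt N\|\zeta\|$. Hence the indicator $\psi$ of the set of negative entries of $y$ satisfies
\begin{equation}
\label{violate}
\sum_{t<W}\scal{\psi^t}{B^*U^t\zeta}\le-c\,\ell^4\sqrt NE .
\end{equation}
By \eqref{sizes}, $\|\psi\|\le C\ell^{7/2}\sqrt N$ and $\tn\psi\le C\ell^{10}\sqrt N$.

\emph{Step 4: the true trajectory respects them.} Lemma~\ref{l:static}, \eqref{small} and \eqref{mu} give
\begin{equation}
\label{respect}
\sum_{t<W}\scal{\psi^t}{B^*\tilde e^{t_0+t}}\ge-C\big(\varphi|\Omega|+D+\ell^{-8}E\|\psi\|\big)\ge-C\ell^3\sqrt NE,
\end{equation}
where we used $r\sqrt N\le E$. By \eqref{duhamel}, the left-hand sides of \eqref{respect} and \eqref{violate} differ by
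\[
\sum_{0\le j<t<W}\scal{U^{-t}B\psi^t}{ZU^{-j}Bg_0^j}+\sum_{j<W}\Big\langle\sum_{t>j}U^{-t}B\psi^t\ \Big|\ ZU^{-j}l^{t_0+j}\Big\rangle .
\]
By \eqref{up}, the second sum has modulus at most $C\tn\psi\sqrt\eta\,E$. For the first, repeated bisection splits the triangle $\{j<t\}$ into at most $C\ell$ families of rectangles. Within each family, the $j$-sides are disjoint intervals, and so are the $t$-sides. The squared $\tn\cdot$-norms of the restrictions of an array to disjoint time intervals add up to at most twice its squared $\tn\cdot$-norm. By \eqref{up} and the Cauchy--Schwarz inequality, each family thus contributes at most $C\tn\psi\,\tn{g_0}$.

By \eqref{window}, the whole difference has modulus at most $C\ell^3\sqrt NE$. So \eqref{violate} and \eqref{respect} imply $c\ell^4\le C\ell^3$, which is false if $r_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
Fix a power of two $r_0$ as in Lemma~\ref{l:drop}. Since $E_1\le C\sqrt N$, we have $E_k<r_0\sqrt N$ after $C$ iterations. Passing from $2r\sqrt N$ to below $r\sqrt N$ takes at most $CT/\eta\le C\ell^{71}/r$ iterations. Summing over the scales, we get $E_k<r\sqrt N$ for $k\ge Cr^{-1}\log^{71}(1/r)$. If $C\le k\le N$, we may take $r\asymp k^{-1}\log^{71}k$, which lies in the admissible range. For smaller $k$ we use $E_k\le E_1$. Since $\|x^k-\hat x\|\le\|p^k-\hat x\|\le E_k$, this proves \eqref{rate1}.

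By Lemma~\ref{l:fejer}, $k\varepsilon_k^2\le4E_{\lceil k/2\rceil}^2$. As $Lx^k-b=(\Id-LL^*M)\pi^k$, the left-hand side of \eqref{rate2} is at most $C\varepsilon_k$, and \eqref{rate2} follows.
\end{proof}

\subsection{Proof of the lower bound}
\label{s:lower}

We use the conditioning of a Gaussian matrix on adaptive queries, as in \cite{BM,BHSW}, and a Fisher information bound of van Trees type. Related limits for first-order estimation methods are obtained in \cite{CMW}.

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
Reveal $\hat s$, $\hat u$ and $L_{I^c}$ to the algorithm, and condition on them and on its random bits. The unknowns are $L_I$ and $x=d_I$, and $q$ is obtained from one product with $L_I^*$. Let $K=k+2$. By adding queries and orthogonalizing, we may suppose that there are $K$ rounds, and that round $j$ reveals $L_I$ on a subspace $V_j$ and $L_I^*$ on a subspace $U_j$. These subspaces have dimension $j$, increase with $j$, and are determined by $b$ and the earlier rounds. We use the last round to ensure that $\tilde x_I\in V_K$. Put $t_j=\dist(x,V_j)^2$, so that $\|\tilde x-\hat x\|^2\ge t_K$.

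We may add independent $\mathcal N(0,\sigma^2\Id)$ noise to $b$, provided that our bound is uniform in $\sigma>0$. Indeed, $(L_I,b)$ has a density, so its noisy version converges in total variation as $\sigma\to0$, while $L_I^{-1}b-x\to0$ in probability.

To smooth the prior at the boundary of the orthant, let $\lambda=1/(12K)$ and mark each $i\in I$ independently with probability $1-(1-e^{-x_i/\lambda})^3$. Unconditionally, an index is marked with probability at most $3\lambda$. Hence the event $\mathcal E$ that at most $n/(2K)$ indices are marked fails with probability at most $e^{-\lambda n}$. Given the marked indices and their values, the other coordinates are independent, with density proportional to $e^{-\Psi_0}$ on $]0,+\infty[$, where
\[
\Psi_0(t)=t^2/2-3\log(1-e^{-t/\lambda}).
\]
This function is convex, and $\Psi_0''(t)(1-e^{-t/\lambda})^3\le1+3\lambda^{-2}e^{-t/\lambda}$. Therefore
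\begin{equation}
\label{fisher}
\EE\sum_{i\text{ unmarked}}\Psi_0''(x_i)\le n(1+3/\lambda).
\end{equation}

Fix $j<K$, and condition on $b$, on the first $j$ rounds, and on the marked indices and values. For each fixed $b$, a Gaussian matrix conditioned on these rounds has the law of $L^{(j)}+P_{U_j}^\perp L''P_{V_j}^\perp$, where $L^{(j)}=L_I-P_{U_j}^\perp L_IP_{V_j}^\perp$ is known and $L''$ is a fresh Gaussian matrix. By Bayes' formula, the posterior density of the unmarked coordinates is proportional to their prior density times the density at $b$ of
\[
\mathcal N\big(L^{(j)}x,\ \sigma^2\Id+(t_j/N)P_{U_j}^\perp\big).
\]
Let $\mathcal S$ be the space of vectors that vanish on the marked indices and are orthogonal to $V_{j+1}$ and to $L_I^*U_j$. It is determined by the conditioning, and $L^{(j)}$ vanishes on it. On $\mathcal E$, its dimension $\nu$ is at least $n-n/(2K)-2K$. Since $3\le K\le\sqrt n+2$, we have $n/(\nu-2)\le1+C/K$.

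Condition also on $P_{\mathcal S}^\perp x$. Then $y=P_{\mathcal S}x$ has a density $e^{-\Psi}$, where, up to an additive constant,
\[
\Psi(y)=\sum_{i\text{ unmarked}}\Psi_0(x_i)+\frac{n-j}2\log(a_0+\|y\|^2)+\frac{a_1}{a_0+\|y\|^2}.
\]
Here $a_0>0$ and $a_1\ge0$ are constants, and $a_0+\|y\|^2=N\sigma^2+t_j$. The last term is superharmonic because $\nu\ge4$, and the Laplacian of the middle term is at most $n\nu/t_j$. The density $e^{-\Psi}$, extended by zero, is $C^2$ and decays rapidly, so integration by parts gives $\EE\|\nabla\Psi\|^2=\EE\Delta\Psi$. Hardy's inequality $(\nu-2)^2\int\phi^2/\|y\|^2\le4\int\|\nabla\phi\|^2$, applied to $\phi=e^{-\Psi/2}$, now yields the conditional estimate
\[
(\nu-2)^2\,\EE\frac1{\|y\|^2}\le\EE\Big[\frac{n^2}{t_j}+\sum_{i\text{ unmarked}}\Psi_0''(x_i)\Big].
\]
We have $t_{j+1}\ge\|y\|^2$. By \eqref{fisher}, the numbers $\Lambda_j=\EE[\one_{\mathcal E}\,n/t_j]$ therefore satisfy
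\[
\Lambda_{j+1}\le(1+C/K)^2(\Lambda_j+1+36K),\qquad\Lambda_0\le n/(n-2).
\]
Hence $\Lambda_K\le CK^2$, and Markov's inequality gives \eqref{lower}.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item For $m=0$, \eqref{alg} is \cite[Algorithm~1]{CP}, which uses two products per iteration. In (LP) and for $k\le\sqrt n/2$, Theorem~\ref{thm} shows that its last iterate is optimal among all matrix-vector algorithms, up to a power of $\log k$.
\item The rate is a nonlinear effect. If $x$ has standard Gaussian entries, the last proof applies without marking and with $\Psi_0''=1$, and it gives $\Lambda_K\le CK$. Thus, for $k\le\sqrt n$, no algorithm solves the square Gaussian system $L_Ix=b$ with a relative error of smaller order than $k^{-1/2}$. The rate \eqref{rate1} on the linear program is better than this.
\item If the rigidity estimate \cite[(1.13)]{AEK} is used in place of (F3), the same proof gives Theorem~\ref{thm}(i) for $k\le N^{1-\epsilon}$, for any fixed $\epsilon>0$.
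\item We have not tried to reduce the exponent $71$, and the bounds are of asymptotic interest. We prove no lower bound in (BP), and none for the residual.
\end{enumerate}
\end{remark}

\section{Application to the selection of constraints}
\label{sec4}

\subsection{The effect of the projection}

An exact projection onto $X$ is not a matrix-vector product with $L$, so Theorem~\ref{thm}(ii) does not apply directly to \eqref{alg} when $m>0$. Nevertheless, the exponent is the same for all fixed selections, including the one that contains every constraint.

\begin{corollary}
\label{cor}
In model {\rm(LP)}, with stepsizes as in Theorem~\ref{thm}, select any fixed set of row indices and start \eqref{alg} at $(0,0)$. For each $k$ with $2\le k\le c\sqrt N/\log N$, with probability at least $0.9$,
\[
\frac c{k\log k}\le\frac{\|x^k-\hat x\|}{\|\hat x\|}\le\frac{C\log^{71}k}k .
\]
\end{corollary}

\begin{proof}
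The upper bound is \eqref{rate1}. For the lower bound, recall that $P_Xp=p-R^*(RR^*)^{-1}(Rp-b_R)$. By (F1), for $a\ge3$, a Neumann series with $Ca\log k$ terms approximates $(RR^*)^{-1}$ to within $k^{-a}$, w.o.p. Using it in \eqref{alg} changes $\mathcal Tz$ by at most $Ck^{-a}\|z-\hat z\|_H$. Since $\mathcal T$ is nonexpansive, the output $\tilde x$ after $k$ steps satisfies $\|\tilde x-x^k\|\le Ck^{1-a}\sqrt N$. This output uses at most $Ca\,k\log k$ products. By \eqref{lower}, $\|\tilde x-\hat x\|\ge c\sqrt N/(ak\log k)$ with probability at least $0.95$. It remains to choose the constant $a$ large enough.
\end{proof}

\subsection{Comparison with the reported experiments}

The stopping criterion in \cite[Section~4.2]{BL} is the ratio $r_k$ of $\|(x^{k+1}-x^k,u^{k+1}-u^k)\|$ to $\|(x^k,u^k)\|$. In (BP), Theorem~\ref{thm}(i) gives, w.o.p., $r_k\le Ck^{-3/2}\log^{71}k$ for $C\le k\le N$. A pure power $k^{-3/2}$ corresponds to a factor $10^{2/3}\approx4.6$ in the number of iterations for each digit of accuracy. Between the tolerances $10^{-4}$ and $10^{-5}$, the factors in \cite[Tables~1--3]{BL} are $5.2$, $5.3$ and $5.1$ without projection, and $5.0$, $3.3$ and $2.6$ with projection.

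This comparison is only indicative. The law of the data is not specified in \cite{BL}, and those runs continue beyond $k=N$. Our results do not exclude gains from the projection in the constants, in the final linear phase, or for badly scaled matrices.

\section{Conclusions}
\label{sec5}

On two Gaussian models with proportionally many constraints, the last iterate of the projected primal-dual method approaches the solution at the dimension-free rate $1/k$, up to logarithms, during its first $N$ iterations. For planted linear programs and $k\le\sqrt n$, no matrix-vector algorithm has a better exponent. For $k\le c\sqrt N/\log N$, projecting onto a fixed selection of their constraints does not improve it either. The nearly degenerate coordinates, which worsen the known instance-dependent bounds, are what produces this rate. Removing the logarithms, proving a lower bound for $\ell^1$ minimization, and treating non-Gaussian matrices remain open.

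\end{document}
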